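# Δ-Modular ILP Problems of Codimension $k$ Can Require Linear Formulations of Size $2^{\Omega(k)}\Delta^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming solves Δ-modular integer linear programs of codimension $k$ with about $2^{O(k)}\Delta^2$ operations. When the solutions are of moderate size, it also gives a linear extended formulation of the integer hull with about as many inequalities. We prove unconditionally that, for linear formulations, the product of these two factors is necessary. For all sufficiently large $k$:

- For every $\Delta\ge2$, some Δ-modular problem of codimension $k$ in canonical form has extension complexity $2^{\Omega(k)}\Delta^2$. For $\Delta\ge k$, the same holds in standard form.
- For every sufficiently large $\Delta$, there is such a problem in standard form for which any linear relaxation that attains 95% of the minimum of every nonnegative objective has size $2^{\Omega(\min\{k,\log\Delta\})}\Delta^2$.

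The first bound is tight up to the constant in the exponent, and neither bound loses a logarithmic factor in $\Delta$. Both concern the size of formulations, not the running time of arbitrary algorithms.

**Keywords:** integer programming, bounded subdeterminants, bounded codimension, extension complexity, dynamic programming.

## 1 Introduction

We begin with the two problems and the complexity measure.

**Definition 1.** Let $A\in\mathbb Z^{k\times n}$ have rank $k$ and coprime $k\times k$ minors, and let $b\in\mathbb Z^k$. The *problem in standard form of codimension $k$* is
$$\min\{c^\top x: Ax=b,\ x\in\mathbb Z^n_{\ge0}\}.\tag{SF}$$
Let $A\in\mathbb Z^{(n+k)\times n}$ have rank $n$, and let $b\in\mathbb Z^{n+k}$. The *problem in canonical form of codimension $k$* is
$$\min\{c^\top x: Ax\le b,\ x\in\mathbb Z^n\}.\tag{CF}$$
We write $\Delta(A)$ for the largest absolute value of a maximal minor of $A$. The problem is *Δ-modular* if $\Delta(A)\le\Delta$. Its *integer hull* $\mathcal P_I$ is the convex hull of its feasible solutions.

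**Definition 2.** The *extension complexity* $\operatorname{xc}(\mathcal Q)$ of a polyhedron $\mathcal Q$ is the least number of inequalities in a linear system whose solution set maps affinely onto $\mathcal Q$. For (SF), a polyhedron $\mathcal Q\supseteq\mathcal P_I$ is a *0.95-accurate relaxation* if
$$\min_{x\in\mathcal Q}c^\top x\ \ge\ 0.95\min_{x\in\mathcal P_I}c^\top x\qquad\text{for all }c\in\{0,1,3\}^n.$$

Building on the dynamic program of Jansen and Rohwedder [13], Cherniavskii, Gribanov, Malyshev and Pardalos [6] solve both problems with
$$O(\log k)^{2k}\cdot\Delta^2/2^{\Omega(\sqrt{\log\Delta})}$$
operations after preprocessing. Gribanov et al. [11] later obtained $2^{O(k)}\Delta^2\log\Delta$. The recurrences in these works do not depend on $c$, so they can be written as linear programs [18].

Let $\rho\ge1$ be an integer such that every vertex of $\mathcal P_I$ has $\ell_1$-norm at most $2^\rho$. For (CF), we measure the slack vector $b-Ax$ instead of $x$. The following routine consequence of these works is proved in Appendix A.

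**Proposition 1.** Every feasible Δ-modular problem (SF) or (CF) of codimension $k\ge1$ satisfies $\operatorname{xc}(\mathcal P_I)\le 2^{O(k)}\Delta^2\rho+O(n)$.

The factor $2^{O(k)}$ comes from the number of states, and the square of $\Delta$ comes from a convolution. One could hope to pay these costs separately, for instance with a formulation of size $\operatorname{poly}(k)\Delta^2+2^{O(k)}\Delta$. Lower bounds in one parameter at a time cannot exclude this. Our main result does.

**Theorem 1.** There are absolute constants $\gamma>0$ and $k_0$ such that, for all integers $k\ge k_0$ and $\Delta\ge2$, some Δ-modular problem (CF) of codimension $k$ satisfies
$$\operatorname{xc}(\mathcal P_I)\ge 2^{\gamma k}\Delta^2 .$$
If $\Delta\ge k$, the same holds for (SF). These problems have $n=O(k\Delta+k^2)$ and $\rho=O(\log k)$.

In this range of $k$ and $\Delta$, the worst-case extension complexity of problems with $\rho\le2^k$ and $n\le2^k\Delta^2$ is therefore $2^{\Theta(k)}\Delta^2$.

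When $\log\Delta$ is a small fraction of $k$, Theorem 1 follows from a result of Jia, Svensson and Yuan [14]. The remaining range is the new part, and there the bound also holds for approximate formulations.

**Theorem 2.** There are absolute constants $\gamma'>0$, $k_0$ and $\Delta_0$ such that, for all integers $k\ge k_0$ and $\Delta\ge\Delta_0$, some Δ-modular problem (SF) of codimension $k$ has the following property. Every 0.95-accurate relaxation $\mathcal Q$ satisfies
$$\operatorname{xc}(\mathcal Q)\ge 2^{\gamma'\min\{k,\log\Delta\}}\Delta^2 .$$
The problem has $O(k\Delta)$ variables, and all its solutions have $\ell_1$-norm $O(k)$.

### 1.1 Summary of the Results

| Source | Formulation size | Scope |
|---|---|---|
| Dynamic programming [6, 11, 13, 18] | at most $2^{O(k)}\Delta^2\rho+O(n)$ | exact, all problems |
| Jia, Svensson and Yuan [14] | at least $2^{\Omega(k)}$ | exact, (CF), $\Delta=2$ |
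| Theorem 1 | at least $2^{\Omega(k)}\Delta^2$ | exact, large $k$; (CF) with $\Delta\ge2$, or (SF) with $\Delta\ge k$ |
| Theorem 2 | at least $2^{\Omega(\min\{k,\log\Delta\})}\Delta^2$ | 0.95-accurate, (SF), large $k$ and $\Delta$ |

We do not determine the best constant in the exponent. We also do not obtain the bound of Theorem 1 for (SF) with $\Delta<k$.

### 1.2 Earlier Lower Bounds

In [6, 13], the exponent 2 of $\Delta$ is justified by the hypothesis that tropical convolution has no truly subquadratic algorithm. Alman and Vassilevska Williams [1] have since refuted that hypothesis. Our bounds use no hypothesis, but they apply only to linear formulations and to methods that produce them.

Superpolynomial bounds for knapsack polytopes are due to Pokutta and Van Vyve [19] and to Avis and Tiwary [2]. An exponent linear in the number of items was obtained in [22]. These constructions use exponentially large weights and are not designed to determine the exponent of $\Delta$.

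Cevallos, Weltge and Zenklusen [5] gave superpolynomial bounds for bimodular problems. The closest result to ours is the following.

**Theorem 3** (Jia, Svensson and Yuan [14, Theorem 1.2]). Replace each edge of $K_{r,r}$ by a red and a blue parallel edge. The convex hull of the perfect matchings with an odd number of red edges has extension complexity $2^{\Omega(r)}$.

### 1.3 Proof Sketch of Theorem 2

The extension complexity of a Cartesian product is at most the sum of those of its factors. The two sources of hardness must therefore interact.

In our problem, each edge of an $m$-vertex expander chooses one of $L$ symbols. Each vertex chooses a residue modulo a prime $N$, and the residues sum to zero. For constant $L$ this needs $O(m)$ rows. A constant-weight encoding of the symbols keeps the minors below $N(\log L)^{O(m)}$.

An objective function maps the symbols to bits, which are then tested by an unsatisfiable system of parity constraints. It also maps the residues to a four-dimensional torus. A single valid inequality, built from the Fano plane, couples the two.

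We decompose each rank-one term of a factorization according to the number of bits it fixes. Parts that fix few bits cannot detect the parity contradiction. Parts that fix many bits have small second moment, which gives a factor $L^{\Omega(m)}$. On exactly these parts we apply an inequality for three residues (Lemma 7), which gives a further factor $N^2$.

Several ingredients come from earlier work.

- Göös, Jain and Watson [9] used encoded parity constraints on expanders to bound extension complexity.
- The comparison of one, three and more violated constraints follows Rothvoß [20].
- Decompositions into subcubes go back to [10, 16]. We prove the second-moment version that we need.
- Valid functions on tori are due to Gomory and Johnson [8], and the Fano inequality comes from Lehman [17].
- The two kinds of concentration in Lemma 7 resemble the zoom-ins and zoom-outs of [15]. The last step of its proof is the argument of Christ and Kiselev [7].

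### 1.4 Conventions

Logarithms are binary. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions are taken with respect to the uniform probability measure.

We use the easy direction of Yannakakis' theorem [21] (see also [4]), which follows from Farkas' lemma. If $\operatorname{xc}(\mathcal Q)=R$ and affine functions $F_c$ are nonnegative on $\mathcal Q$, then there are nonnegative functions $\alpha_l,\beta_l$ with
$$F_c(x)=\sum_{l=0}^{R}\alpha_l(x)\beta_l(c)\qquad\text{for all }c\text{ and all }x\in\mathcal Q.\tag{1}$$

## 2 Applications

### 2.1 The Two Factors Cannot Be Separated

**Corollary 1.** For any function $f$ and any $\varepsilon>0$, the Δ-modular problems (SF) of codimension $k$ with $O(k\Delta)$ variables do not all have 0.95-accurate relaxations of size $2^{o(k)}\Delta^2+f(k)\Delta^{2-\varepsilon}$.

*Proof.* Fix a large $k$ and let $\Delta\to\infty$ in Theorem 2. ∎

### 2.2 Pure Dynamic Programming

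A *$(\min,+)$-circuit* has inputs $0,c_1,\dots,c_n$ and binary gates $\min$ and $+$. The recurrences of [6, 11, 13] are circuits of this kind, although fast convolution evaluates them by other means.

**Lemma 1** (cf. [18]). If a $(\min,+)$-circuit with $S$ gates computes $\min_{x\in\mathcal P}c^\top x$ for all $c$, where $\mathcal P$ is a polytope, then $\operatorname{xc}(\mathcal P)\le 2S$.

A proof is included in Appendix A.

**Corollary 2.** For the problems of Theorem 1, every $(\min,+)$-circuit that computes the optimum for all $c$ has at least $2^{\gamma k-1}\Delta^2$ gates.

## 3 The Two Forms and the Proof of Theorem 1

**Lemma 2** ([12, Lemmas 4 and 5]).

1. The solutions of a Δ-modular problem (SF) of codimension $k$ are the slack vectors of the solutions of a Δ-modular problem (CF) of codimension $k$.
2. The slack vectors of the solutions of a Δ-modular problem (CF) of codimension $k$ are the solutions of a system
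$$\hat Ax=\hat b,\qquad \sum_j x_jg_j=g_0,\qquad x\in\mathbb Z^{n+k}_{\ge0}.\tag{2}$$
Here $\hat A$ is an integer matrix with $k$ independent rows, the $g_j$ lie in a finite Abelian group $\mathcal G$, and $\Delta(\hat A)|\mathcal G|\le\Delta$.

The codimension can be raised by one without changing $\Delta(A)$. In (SF), add two variables whose sum must be 1. In (CF), add one variable bounded between 0 and 1. The old hull is a projection of the new one, and accurate relaxations project to accurate relaxations. It therefore suffices to construct examples of codimension at most $k$.

*Proof of Theorem 1, assuming Theorem 2.* Put $r=\lfloor k/2\rfloor$. Let $A_0$ be the incidence matrix of the graph in Theorem 3 with one row deleted. It is totally unimodular and has $2r-1$ independent rows.

The lattice $\ker A_0\cap\mathbb Z^{2r^2}$ has a totally unimodular basis matrix $K$. The vectors with even red sum form a sublattice of index 2, with a basis $KU$ where $|\det U|=2$. Fix a perfect matching $x^0$ with an odd number of red edges. Then $x^0+KUv\ge0$, with $v$ integral, is a 2-modular problem (CF) of codimension $2r-1$. Its integer hull is affinely isomorphic to the polytope of Theorem 3.

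The same polytope arises from the problem (SF) given by $A_0x=\mathbf 1$ and $x(\text{red})-2z=1$. A maximal minor containing the column of $z$ is $0$ or $\pm2$. Any other maximal minor is at most $2r\le k$ in absolute value, by expansion along the last row. A blue spanning tree together with one red edge gives a minor $\pm1$.

For an absolute $\eta\in(0,1)$ and large $k$, both problems have extension complexity at least $2^{\eta k}$. If $\Delta\le2^{\eta k/4}$, this is at least $2^{\eta k/2}\Delta^2$. Otherwise, Theorem 2 with $\mathcal Q=\mathcal P_I$ gives $2^{\gamma'\eta k/4}\Delta^2$ for (SF), and Lemma 2 transfers this bound to (CF). ∎

## 4 The System

There is an absolute constant $d$ such that, for every large $m$, some $d$-regular graph $H=([m],E)$ has at least $|U|$ edges leaving each vertex set $U$ with $|U|\le m/2$ [3]. Fix such a graph.

Let $N$ be a prime and $\ell\ge2$ an even integer. Let $\mathcal L$ be the family of $(\ell/2)$-subsets of $[\ell]$, and put $L=|\mathcal L|$. A *view* of a vertex $v$ is a tuple $\tau=(\tau_e)_{e\ni v}$ of members of $\mathcal L$.

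The nonnegative integer variables are:

- $X_{e,j}$, for $e\in E$ and $j\in[\ell]$;
- $Y_{v,\tau,g}$, for each vertex $v$, each view $\tau$ of $v$, and $g\in\{0,\dots,N-1\}$;
- one further variable $Z$.

The constraints are
$$X_{e,j}\le1,\qquad\quad \sum_gY_{v,\tau,g}\le X_{e,j}\quad\text{whenever }e\ni v,\ j\in\tau_e,\tag{3}$$
$$\sum_jX_{e,j}=\frac\ell2\quad(e\in E),\qquad \sum_{v,\tau,g}Y_{v,\tau,g}=m,\qquad \sum_{v,\tau,g}g\,Y_{v,\tau,g}=NZ.\tag{4}$$
We add slack variables to (3) and call the resulting matrix $A$.

**Lemma 3.** This is a problem (SF) of codimension $k'\le K_\ell m$, where $K_\ell$ depends only on $\ell$. It has $O(k'N)$ variables, and
$$\Delta(A)\le\ell^{dm/2}\,k'^2N.$$
Its solutions have $\ell_1$-norm $O(k')$. They correspond bijectively to the pairs $(s,g)\in\mathcal L^E\times\mathbb Z_N^m$ with $\sum_vg_v=0$. In the solution $(s,g)$, the only nonzero $Y$-variable at $v$ is $Y_{v,(s_e)_{e\ni v},g_v}=1$.

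*Proof.* The number of rows is $k'=(\ell+1)|E|+mL^dd\ell/2+2$, and the number of variables follows.

In a solution, $(X_{e,j})_j$ is the indicator of a set $s_e\in\mathcal L$. By (3), $Y_{v,\tau,g}>0$ forces $\tau_e\subseteq s_e$, and hence $\tau_e=s_e$, for all $e\ni v$. So the $Y$-variables at each vertex sum to at most 1. By (4), they sum to exactly 1. The last equation says that $\sum g_v\equiv0\pmod N$, and it determines $Z<m$. Conversely, every such pair gives a solution.

Take the slack columns, one $X$-column per edge, and two columns $Y_{v,\tau,0},Y_{v,\tau,1}$. They form a minor $\pm1$. Thus $A$ has full row rank and coprime maximal minors.

Apart from slack columns and repetitions of columns, each row of (3) has at most one entry $1$ and at most one entry $-1$. These rows therefore form a totally unimodular matrix, and it remains totally unimodular when unit rows are appended. By multilinearity, a maximal minor of $A$ is at most the product of the $\ell_1$-norms of the rows (4) within that submatrix. This product is at most $\ell^{|E|}\cdot k'\cdot k'N$. ∎

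## 5 Parity Constraints and Subcubes

A *subcube* $C\subseteq\mathbb F_2^E$ is obtained by fixing some coordinates. Their number is denoted by $\operatorname{codim}C$.

### 5.1 Subcubes of Small Codimension

For $w\in\mathbb F_2^E$, define $t(w)\in\mathbb F_2^m$ by
$$t_v(w)=\mathbf 1[v=1]+\sum_{e\ni v}w_e.$$
The vector $t(w)$ has odd weight. Since $H$ is connected, every vector of odd weight occurs equally often.

For $j\in\{1,3,5\}$, define a distribution $\mu_j$ as follows. Choose $j$ independent uniform vertices, add their unit vectors in $\mathbb F_2^m$, and choose $w$ uniformly subject to $t(w)$ being this sum.

For a three-element set $T\subseteq[m]$, let $\mu_T$ be $6/m^3$ times the uniform distribution on $\{w:t(w)=\mathbf 1_T\}$. Then $\sum_T\mu_T\le\mu_3$, and $\sum_T\mu_T$ has total mass $1-O(1/m)$.

**Lemma 4.** If $\operatorname{codim}C\le m/20$, then $\mu_3(C)\le3\mu_1(C)+\frac13\mu_5(C)$.

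*Proof.* Let $I$ be the set of fixed edges. If every component of $H-I$ had at most $m/2$ vertices, expansion would give $2|I|\ge m$. So one component has more than $m/2$ vertices. By expansion again, the other components $U_1,U_2,\dots$ contain at most $|I|$ vertices in total. Put $q_i=|U_i|/m$ and $q=\sum q_i\le1/20$.

For a vector $t$ of odd weight, the number of $w\in C$ with $t(w)=t$ is either zero or the size of the cycle space of $H-I$. It is nonzero exactly when $t$ has, on each $U_i$, a certain parity determined by $C$. Hence $\mu_j(C)$ is proportional to the probability $P_j$ that $j$ random vertices produce these parities, with a factor independent of $j$.

Suppose that the prescribed parity is odd exactly on $U_1,\dots,U_o$.

- If $o=0$, then $P_3\le1$ and $P_1=1-q$.
- If $o=1$, then $P_3\le3q_1=3P_1$.
- If $o=2$, then $P_3=6q_1q_2(1-q)$ and $P_5\ge20q_1q_2(1-q)^3$.
- If $o=3$, then $P_3=6q_1q_2q_3$ and $P_5\ge60q_1q_2q_3(1-q)^2$.
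- If $o\ge4$, then $P_3=0$.

Since $20(1-q)^2\ge18$, the inequality holds in every case. ∎

### 5.2 An Exact Decomposition

Let $y=(y_e)_{e\in E}$ consist of independent uniformly random maps $y_e:\mathcal L\to\mathbb F_2$. For $s\in\mathcal L^E$, write $y(s)=(y_e(s_e))_{e\in E}$.

**Lemma 5.** For every $\alpha:\mathcal L^E\to\mathbb R_{\ge0}$, there are numbers $\alpha_C(y)\ge0$, indexed by subcubes, such that
$$\mathbb E_s\bigl[\alpha(s)\mathbf 1[y(s)=w]\bigr]=\sum_{C\ni w}\frac{\alpha_C(y)}{|C|}\qquad\text{for all }y,w,\tag{5}$$
$$\mathbb E_y\,\alpha_C(y)^2\le L^{-\operatorname{codim}C}\,\mathbb E_s\,\alpha(s)^2.\tag{6}$$
In particular, $\sum_C\alpha_C(y)=\mathbb E_s\,\alpha(s)$.

*Proof.* We use induction on $|E|$. The case $E=\emptyset$ is trivial.

Single out a coordinate $e$. For each $a\in\mathcal L$, apply the induction hypothesis to the restriction of $\alpha$ to $s_e=a$. This gives numbers $\alpha^a_C$, where $C$ is a subcube on the other coordinates. They do not depend on $y_e$. For $j\in\mathbb F_2$, put
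$$n_j=\frac1L\sum_{a:\,y_e(a)=j}\alpha^a_C,\qquad \alpha_{\mathbb F_2\times C}=2\min\{n_0,n_1\},\qquad \alpha_{\{j\}\times C}=n_j-\min\{n_0,n_1\}.$$
Then (5) follows by substitution.

We have $\alpha_{\mathbb F_2\times C}\le n_0+n_1$ and $\alpha_{\{j\}\times C}\le|n_0-n_1|$. Moreover,
$$(n_0+n_1)^2\le\frac1L\sum_a(\alpha_C^a)^2,\qquad \mathbb E_{y_e}(n_0-n_1)^2=\frac1{L^2}\sum_a(\alpha_C^a)^2 .$$
Together with the induction hypothesis, this gives (6). Summing (5) over $w$ gives the last claim. ∎

## 6 The Fano Inequality and Sums of Three Residues

### 6.1 A Valid Function on the Torus

Let $\mathbb T=\mathbb R/\mathbb Z$. For $z\in\mathbb T^4$, let $\|z\|$ be its $\ell_\infty$-distance from $0$.

We identify the subgroup $\{0,\frac12\}^4$ with $\mathbb F_2\times\mathbb F_2^3$. Put $f=(1,0)$, and call the seven points $(1,a)$ with $a\ne0$ the *Fano points*. Define
$$\omega(z)=\begin{cases}0&\text{if }\|z\|<\frac1{4m},\\[2pt] \frac13&\text{if }z\text{ is at distance less than }\frac1{4m}\text{ from a Fano point},\\[2pt] 1&\text{otherwise.}\end{cases}$$

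**Lemma 6.** If $\|z_1+\dots+z_m-f\|<\frac14$, then $\sum_v\omega(z_v)\ge1$.

*Proof.* We may assume that no term equals 1. Round each $z_v$ to $0$ or to its Fano point. The rounded sum lies in $\{0,\frac12\}^4$ and is at distance less than $\frac12$ from $f$, so it equals $f$. The number of Fano points in this sum is odd. It is not one, because $f$ is not a Fano point. Hence it is at least three. ∎

Let $\mathcal M$ consist of the following ten triples $p=(p_1,p_2,p_3)$, which we call *moves*:

- the triples $(0,f,f)$, $(f,0,f)$ and $(f,f,0)$;
- one triple $((0,a_1),(0,a_2),(0,a_3))$ for each of the seven two-dimensional subspaces $\{0,a_1,a_2,a_3\}$ of $\mathbb F_2^3$.

The moves have three properties.

- **(M1)** Every move satisfies $p_1+p_2+p_3=0$ and $\sum_i\omega(f+p_i)=1$.
- **(M2)** For every $\phi\in\mathbb Z^2$, some move satisfies $\phi_1p_1+\phi_2p_2=0$.
- **(M3)** For every $\psi\in\mathbb Z^4$, some move satisfies $\psi\cdot p_1=\psi\cdot p_2=0$.

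Property (M1) is immediate. For (M2), reduce $\phi$ modulo 2 and use one of the first three moves. For (M3), the kernel of $a\mapsto\psi\cdot(0,a)$ has dimension at least two, so one of the last seven moves works.

### 6.2 The Three-Residue Inequality

Write $\mathrm e(t)=\exp(2\pi\mathrm i t)$. For an integer $h\ge2$, let $\kappa$ be the probability density on $\mathbb T^4$ whose coordinates are independent and have the Fejér density
$$\sum_{|j|<h}\Bigl(1-\frac{|j|}h\Bigr)\mathrm e(jt)=\frac{\sin^2\pi ht}{h\sin^2\pi t}\le\frac1{4ht^2}\qquad(|t|\le\tfrac12).\tag{7}$$

Fix $\sigma\in\mathbb Z_N$. In this subsection, $g=(g_1,g_2,g_3)\in\mathbb Z_N^3$ is uniform subject to $g_1+g_2+g_3=\sigma$. Independently, $(u,\theta)$ is uniform in $\mathbb Z_N^4\times(\mathbb T^4)^3$. For bounded measurable functions $\alpha(g)\ge0$ and $\beta(u,\theta)\ge0$, put
$$J_p(\alpha,\beta)=\mathbb E\Bigl[\alpha\beta\prod_{i=1}^3\kappa\Bigl(\theta_i+\frac{g_iu}N-p_i\Bigr)\Bigr],\qquad M(\alpha,\beta)=\Bigl(\frac{\|\alpha\|_1\|\beta\|_1\|\alpha\|_2\|\beta\|_2}N\Bigr)^{1/2}.$$

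**Lemma 7.** If $N>8h^2$ is prime, then
$$J_0(\alpha,\beta)\le\sum_{p\in\mathcal M}J_p(\alpha,\beta)+h^{O(1)}M(\alpha,\beta),$$
where the constant in the exponent is absolute.

*Proof.* We may assume that $M:=M(\alpha,\beta)>0$.

**Step 1: Fourier expansion.** Let $\lambda=(\lambda_1,\lambda_2,\lambda_3)$ range over the triples of vectors in $\mathbb Z^4$ with entries less than $h$ in absolute value. Let $\Lambda$ be the $2\times4$ matrix with rows $\Lambda_1=\lambda_1-\lambda_3$ and $\Lambda_2=\lambda_2-\lambda_3$. Put $\bar g=(g_1,g_2)$.

If $p_1+p_2+p_3=0$, then (7) gives
$$J_p=\sum_\lambda\hat\kappa_\lambda\,\mathrm e(-\Lambda_1\cdot p_1-\Lambda_2\cdot p_2)\,I_\lambda,\qquad I_\lambda(\alpha,\beta)=\mathbb E\bigl[\alpha\beta\zeta_\lambda\,\mathrm e(\bar g^\top\Lambda u/N)\bigr].\tag{8}$$
Here $0\le\hat\kappa_\lambda\le1$, and $\zeta_\lambda$ is a function of $(u,\theta)$ of modulus 1. There are at most $(2h)^{12}$ terms.

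We bound $I_\lambda(\alpha',\beta')$ for arbitrary nonnegative $\alpha',\beta'$. Suppose first that $\Lambda$ has rank 2. Its minors are smaller than $N$ in absolute value, so $\Lambda u$ is uniform in $\mathbb Z_N^2$. Parseval's identity and Cauchy–Schwarz give $|I_\lambda|\le\|\alpha'\|_2\|\beta'\|_2/N$. Also $|I_\lambda|\le\|\alpha'\|_1\|\beta'\|_1$. Taking the geometric mean,
$$|I_\lambda(\alpha',\beta')|\le M(\alpha',\beta').\tag{9}$$

Let $\Phi\subset\mathbb Z^2$ and $\Psi\subset\mathbb Z^4$ consist of the primitive vectors with entries less than $2h$ in absolute value, with one vector taken from each opposite pair. Any two distinct members of $\Phi$, or of $\Psi$, are linearly independent modulo $N$.

If $\Lambda$ has rank 1, then $\Lambda=r\phi'\psi'^\top$ with $\phi'\in\Phi$, $\psi'\in\Psi$ and an integer $0<|r|<N$. Parseval's identity on $\mathbb Z_N$ gives
$$|I_\lambda(\alpha',\beta')|\le N^{-1/2}\,\bigl\|\mathbb E[\alpha'\mid\phi'\cdot\bar g]\bigr\|_2\,\bigl\|\mathbb E[\beta'\mid\psi'\cdot u]\bigr\|_2.\tag{10}$$

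**Step 2: splitting by the largest marginal.** At each point $g$, let $a_1\ge a_2$ be the two largest of the numbers $\mathbb E[\alpha\mid\phi\cdot\bar g]$, $\phi\in\Phi$. They are positive on the support of $\alpha$.

A point of the support has *type* $(\phi,i)$ if $\phi$ attains the maximum and $4^i\le a_1/a_2<4^{i+1}$. Ties are broken by a fixed order. Let $\alpha^{\phi,i}$ be $\alpha$ restricted to this type, and put
$$P_{\phi,i}=\mathbb E\bigl[\alpha^{\phi,i}\sqrt{a_1a_2}\bigr].$$
The forms $\phi\cdot\bar g$ are pairwise independent, so $\mathbb E[a_1a_2]\le|\Phi|^2\|\alpha\|_1^2$. By Cauchy–Schwarz,
$$\sum_{\phi,i}P_{\phi,i}\le|\Phi|\,\|\alpha\|_1\|\alpha\|_2.\tag{11}$$
Since $0\le\alpha^{\phi,i}\le\alpha$, we also have
$$\bigl\|\mathbb E[\alpha^{\phi,i}\mid\phi'\cdot\bar g]\bigr\|_2^2\le\mathbb E\bigl[\alpha^{\phi,i}\,\mathbb E[\alpha\mid\phi'\cdot\bar g]\bigr]\le\begin{cases}2^{i+1}P_{\phi,i}&\text{for every }\phi',\\ 2^{-i}P_{\phi,i}&\text{for }\phi'\ne\phi.\end{cases}\tag{12}$$

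Split $\beta$ in the same way, up to a null set, using the forms $\psi\cdot u$. This gives pieces $\beta^{\psi,j}$ and numbers $Q_{\psi,j}$ that satisfy the analogues of (11) and (12). Both splittings are finite.

**Step 3: choosing a move.** We assign a move $p$ to each pair of types $(\phi,i),(\psi,j)$. If $i\le j$, we take a move given by (M3) for $\psi$. If $i>j$, we take a move given by (M2) for $\phi$. In each case the choice depends only on that vector.

Every $J_p$ is bilinear and nonnegative on nonnegative functions. Hence
$$J_0(\alpha,\beta)-\sum_{p\in\mathcal M}J_p(\alpha,\beta)\le\sum_{\phi,i,\psi,j}(J_0-J_p)(\alpha^{\phi,i},\beta^{\psi,j}),\tag{13}$$
where on the right $p$ is the assigned move.

Expand the right side by (8). There are $h^{O(1)}$ triples $(\lambda,\phi,\psi)$. It suffices to show that, for each triple, the sum over $i,j$ is $O(M)$ in absolute value. The terms with $\Lambda=0$ cancel.

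**Step 4: rank one.** Let $\Lambda=r\phi'\psi'^\top$. The phase in (8) is
$$\mathrm e\bigl(-r\,\psi'\cdot(\phi'_1p_1+\phi'_2p_2)\bigr).$$
If $i\le j$ and $\psi'=\psi$, or if $i>j$ and $\phi'=\phi$, this phase is 1 and the term cancels. In every other case, (10) and (12) give
$$|I_\lambda(\alpha^{\phi,i},\beta^{\psi,j})|\le\sqrt{2/N}\;2^{-|i-j|/2}\sqrt{P_{\phi,i}Q_{\psi,j}}.$$
Apply Cauchy–Schwarz for each fixed value of $i-j$, and then sum the geometric series. By (11), the total is $O(\sqrt{|\Phi||\Psi|}\,M)$. The extra factor is $h^{O(1)}$, so this also suffices.

**Step 5: rank two.** The phase is constant on $\{i\le j\}$ and on $\{i>j\}$. By (9), the sum of $I_\lambda(\alpha^{\phi,i},\beta^{\psi,j})$ over all $i,j$ is at most $M$ in absolute value. It remains to bound the sum over $i\le j$.

Give the index $i$ the weight
$$\frac{\|\alpha^{\phi,i}\|_1}{\|\alpha\|_1}+\frac{\|\alpha^{\phi,i}\|_2^2}{\|\alpha\|_2^2}+\frac{\|\beta^{\psi,i}\|_1}{\|\beta\|_1}+\frac{\|\beta^{\psi,i}\|_2^2}{\|\beta\|_2^2}.$$
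The total weight is at most 4. We claim that, within any interval of indices of weight $\Omega$, the sum over $i\le j$ is at most $4M\Omega^{3/2}$ in absolute value.

We use induction on the length of the interval. Choose an index $i_0$ such that the indices strictly on either side of it have weight at most $\Omega/2$. The pairs $i\le i_0\le j$ form a rectangle, which contributes at most $M\Omega^{3/2}$ by (9). The other pairs lie within one of the two sides, and they contribute at most $8M(\Omega/2)^{3/2}\le3M\Omega^{3/2}$. This proves the claim.

The sum over $i\le j$ is therefore at most $32M$. Together with Step 4, this bounds (13) by $h^{O(1)}M$. ∎

## 7 Proof of Theorem 2

We first prove a bound for the system of Section 4, and then choose its parameters.

**Theorem 4.** There are absolute constants $m_0$ and $K_0$ with the following property. Let $m\ge m_0$, let $\ell\ge2$ be even, and let $N>8m^8$ be prime. Then every 0.95-accurate relaxation $\mathcal Q$ of (3)–(4) satisfies
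$$\operatorname{xc}(\mathcal Q)+1\ge2^{-K_0m}L^{m/20}N^2.$$

The proof occupies Sections 7.1–7.3. Throughout, $h=m^4$ and $R=\operatorname{xc}(\mathcal Q)$.

### 7.1 The Cost Vectors

A cost vector is specified by maps $y=(y_e)$ as in Section 5.2, a vector $u\in\mathbb Z_N^4$, and shifts $\theta\in(\mathbb T^4)^m$.

If $\|\sum_v\theta_v\|<\frac14$, the variable $Y_{v,\tau,g}$ has cost
$$\omega\Bigl(\theta_v+\frac{gu}N+\Bigl(\mathbf 1[v=1]+\sum_{e\ni v}y_e(\tau_e)\Bigr)f\Bigr).$$
Otherwise, every $Y$-variable has cost 1. All other variables have cost 0. After multiplication by 3, these vectors lie in $\{0,1,3\}^n$.

For a solution $(s,g)$, put
$$w=y(s),\qquad z_v=\theta_v+g_vu/N.$$
Then $\sum z_v=\sum\theta_v$, and the solution costs
$$\sum_v\omega\bigl(z_v+t_v(w)f\bigr)\quad\text{if }\Bigl\|\sum_vz_v\Bigr\|<\frac14,\qquad\text{and }m\text{ otherwise}.\tag{14}$$
Since $t(w)$ has odd weight, Lemma 6 shows that every solution costs at least 1.

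Consequently, $F=\text{cost}-0.95$ is nonnegative on $\mathcal Q$. By (1),
$$F=\sum_{l=0}^R\alpha_l(s,g)\,\beta_l(y,u,\theta),\qquad \alpha_l,\beta_l\ge0,\qquad F\le m.\tag{15}$$
There are only finitely many cost vectors, so the $\beta_l$ can be taken bounded and measurable.

### 7.2 The Test Functional

Choose a solution $(s,g)$, the maps $y$ and the vector $u$ uniformly and independently. Independently of these, choose $\xi_1,\dots,\xi_m$ independently with density $\kappa$. Given $z\in(\mathbb T^4)^m$, set $\theta_v=z_v-g_vu/N$.

We use three kinds of expectation, which differ in the choice of $z$. Below, $T$ is a three-element set of vertices and $p\in\mathcal M$.

- Under $\mathbb E_0$, we take $z=\xi$.
- Under $\mathbb E_{T,p}$, we take $z=\xi$ and add $p_1,p_2,p_3$ at the vertices of $T$, in increasing order.
- Under $\mathbb E_T$, we take $z_v=\xi_v$ outside $T$, and independent uniform $z_v$ on $T$.

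In each case, $w=y(s)$ is uniform and independent of $z$. For a function $G$ of $(s,g,y,u,\theta)$, define
$$W(G)=\sum_w\Bigl(3\mu_1+\frac13\mu_5\Bigr)(w)\,\mathbb E_0[G\mid w]+\sum_T\sum_w\mu_T(w)\Bigl(\sum_{p\in\mathcal M}\mathbb E_{T,p}[G\mid w]-\mathbb E_0[G\mid w]\Bigr).$$

**Lemma 8.** For large $m$, we have $W(F)\le-1/40$.

*Proof.* By (7) and a union bound, all $\|\xi_v\|$ are less than $1/(4m)$, except with probability at most $8m^2/h$. Costs lie in $[0,m]$, so the exceptional event changes each expected cost by $O(1/m)$.

Outside this event, (14) shows that the cost under $\mathbb E_0$ is the weight of $t(w)$. If $t(w)=\mathbf 1_T$, then the cost under $\mathbb E_{T,p}$ is 1, by (M1). Therefore
$$W(\text{cost})\le3+\frac53+10-3+O(1/m)=\frac{35}3+O(1/m),$$
$$W(1)=3+\frac13+10-1+O(1/m)=\frac{37}3+O(1/m).$$
Finally, $\frac{35}3-0.95\cdot\frac{37}3=-\frac1{20}$. ∎

### 7.3 The Rank-One Terms

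Let $\alpha\beta$ be one term of (15). Apply Lemma 5 to $\alpha(\cdot,g)$ for each $g$, obtaining numbers $\alpha_C(y,g)$. The arguments of $\beta$ do not involve $s$, so (5) gives
$$W(\alpha\beta)=\sum_C2^{\operatorname{codim}C}\Bigl[\Bigl(3\mu_1+\frac13\mu_5\Bigr)(C)\,\mathbb E_0[\alpha_C\beta]-\sum_T\mu_T(C)\,D_{C,T}\Bigr],\tag{16}$$
where
$$D_{C,T}=\mathbb E_0[\alpha_C\beta]-\sum_{p\in\mathcal M}\mathbb E_{T,p}[\alpha_C\beta].$$
We have $D_{C,T}\le\mathbb E_0[\alpha_C\beta]$ and $\sum_T\mu_T\le\mu_3$. By Lemma 4, the bracket in (16) is nonnegative whenever $\operatorname{codim}C\le m/20$. The next lemma handles the other subcubes.

**Lemma 9.** If $\operatorname{codim}C>m/20$, then
$$D_{C,T}\le\frac{m^{O(1)}}{(N^2L^{m/20})^{1/4}}\,\bigl(\mathbb E_T[\alpha\beta]\bigr)^{1/2}\bigl(\mathbb E_T[\alpha^2]\,\mathbb E_T[\beta^2]\bigr)^{1/4}.$$

*Proof.* Condition on $y$ and on $(g_v,\xi_v)$ for all $v\notin T$. Then $g_T$ is uniform among the triples with a fixed sum, and $\alpha_C$ is a function of $g_T$. For $v\notin T$, the shift $\theta_v=\xi_v-g_vu/N$ is a function of $u$. Hence $\beta$ is a function of $(u,\theta_T)$.

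For these two functions, the conditional expectations of $\alpha_C\beta$ under $\mathbb E_0$ and $\mathbb E_{T,p}$ are exactly $J_0$ and $J_p$. Under $\mathbb E_T$, the variables $g_T$ and $(u,\theta_T)$ are conditionally independent and uniform.

Since $N>8h^2$, Lemma 7 applies. We average its conclusion over the conditioning and use Hölder's inequality with exponents $2,4,4$:
$$D_{C,T}\le h^{O(1)}N^{-1/2}\bigl(\mathbb E_T[\alpha_C\beta]\bigr)^{1/2}\bigl(\mathbb E_T[\alpha_C^2]\bigr)^{1/4}\bigl(\mathbb E_T[\beta^2]\bigr)^{1/4}.$$
Lemma 5 gives $\alpha_C(y,g)\le\mathbb E_s\,\alpha(s,g)$. As $s$ is independent of $(g,y,u,\theta)$, it follows that $\mathbb E_T[\alpha_C\beta]\le\mathbb E_T[\alpha\beta]$. By (6), we also have $\mathbb E_T[\alpha_C^2]\le L^{-m/20}\mathbb E_T[\alpha^2]$. ∎

*Proof of Theorem 4.* By (15), for every solution and every cost vector we have $\sum_l\alpha_l\beta_l\le m$ and $\sum_l\alpha_l^2\beta_l^2\le m^2$.

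Integrate the first inequality with respect to the distribution defining $\mathbb E_T$. Integrate the second with respect to the product of its marginals on solutions and on cost vectors. This gives
$$\sum_l\mathbb E_T[\alpha_l\beta_l]\le m,\qquad \sum_l\mathbb E_T[\alpha_l^2]\,\mathbb E_T[\beta_l^2]\le m^2.$$
By Hölder's inequality,
$$\sum_l\bigl(\mathbb E_T[\alpha_l\beta_l]\bigr)^{1/2}\bigl(\mathbb E_T[\alpha_l^2]\,\mathbb E_T[\beta_l^2]\bigr)^{1/4}\le m(R+1)^{1/4}.$$

Now sum (16) over $l$. We have $\sum_T\mu_T(C)\le1$ and $\sum_C2^{\operatorname{codim}C}=5^{|E|}$. Lemmas 8 and 9 therefore give
$$\frac1{40}\le-W(F)\le5^{dm/2}\,m^{O(1)}\Bigl(\frac{R+1}{N^2L^{m/20}}\Bigr)^{1/4}.$$
None of the constants depends on $\ell$ or $N$. Rearranging proves the theorem. ∎

### 7.4 Choosing the Parameters

*Proof of Theorem 2.* Since $L\ge2^\ell/(\ell+1)$, we can fix an even constant $\ell$ such that
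$$L^{1/20}\ge2^{K_0+2}B^2,\qquad\text{where }B=\ell^d.$$
Given $k$ and $\Delta$, put
$$m=\Bigl\lfloor\min\Bigl\{\frac k{K_\ell},\ \frac{\log\Delta}{2\log B}\Bigr\}\Bigr\rfloor.$$
If $k_0$ and $\Delta_0$ are large enough, then $m$ exceeds any prescribed constant, and $m\ge\gamma'\min\{k,\log\Delta\}$ for an absolute $\gamma'>0$.

By Bertrand's postulate, there is a prime $N$ with
$$\frac{\Delta}{2B^m}\le N\le\frac{\Delta}{B^m}.$$
Since $\Delta\ge B^{2m}$, we have $N\ge B^m/2>8m^8$.

By Lemma 3, the system has codimension $k'\le k$ and $O(k\Delta)$ variables. For large $m$ we have $k'^2\le\ell^{dm/2}$, and so $\Delta(A)\le B^mN\le\Delta$.

By Theorem 4, every 0.95-accurate relaxation satisfies
$$\operatorname{xc}(\mathcal Q)+1\ge4^mB^{2m}N^2\ge4^{m-1}\Delta^2.$$
Hence $\operatorname{xc}(\mathcal Q)\ge2^m\Delta^2$. Raising the codimension to $k$ as in Section 3 completes the proof. ∎

## Appendix A. Formulations from Dynamic Programming

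*Proof of Lemma 1.* Associate the point $0$ with the input $0$, and the $j$-th unit vector with the input $c_j$. Interpret $+$ as Minkowski addition and $\min$ as the convex hull of a union. Each gate then computes the minimum of $c^\top x$ over its polytope, so the output polytope is $\mathcal P$.

Send one unit of flow backwards from the output. A $+$ gate sends its total incoming flow to each of its two arguments. A $\min$ gate splits its flow into two nonnegative parts. Let $x_j$ be the flow reaching $c_j$. This is a linear system with at most $2S$ inequalities.

For nonnegative scalars and polytopes $\mathcal R,\mathcal R'$, we have
$$a\mathcal R+a'\mathcal R=(a+a')\mathcal R,\qquad a\operatorname{conv}(\mathcal R\cup\mathcal R')=\bigcup_{a_1+a_2=a}(a_1\mathcal R+a_2\mathcal R').$$
Applying these identities gate by gate, starting at the output, shows that the attainable vectors $x$ form exactly $\mathcal P$. ∎

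*Proof of Proposition 1.* We follow [6, 11, 13]. By Lemma 2, it suffices to treat systems of the form (2); the problem (SF) is the case of a trivial group. We write $A,b$ for $\hat A,\hat b$.

Let $\|\cdot\|_*$ be the Euclidean norm whose unit ball is the minimum-volume ellipsoid containing the columns of $A$ and their negatives. By [11, Lemma 19], this ellipsoid has at most $e^{k/2}\Delta(A)$ times the volume of the standard unit ball.

The lattice $\mathbb Z^k$ contains $k$ independent vectors of norm at most 1, so its Voronoi cells have radius at most $\sqrt k/2$. Comparing volumes, any ball of radius $2\sqrt k$ contains at most $2^{O(k)}\Delta(A)$ integer points.

For $0\le i\le\rho$, a *state of level $i$* is a pair $(b',g')\in\mathbb Z^k\times\mathcal G$ with $\|b'-2^{i-\rho}b\|_*\le2\sqrt k$. Each level has at most $2^{O(k)}\Delta$ states. A nonnegative integer vector $x$ *belongs* to this state if $\|x\|_1\le2^i$, $Ax=b'$ and $\sum x_jg_j=g'$.

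Let $x$ belong to a state of level $i\ge1$. List its columns with multiplicity, pad the list with zero vectors to length $2^i$, and pair the entries. The half-differences $v_j$ of the pairs have norm at most 1.

A vertex of $\{\varepsilon:\ |\varepsilon_j|\le1,\ \sum\varepsilon_jv_j=0\}$ has at most $k$ coordinates different from $\pm1$. Independent unbiased rounding of these coordinates shows that some signs satisfy $\|\sum\pm v_j\|_*\le\sqrt k$. Splitting the pairs according to these signs writes $x=x'+x''$, where both summands belong to states of level $i-1$.

The minimum cost of a state is therefore the minimum, over pairs of states of the previous level that sum to it, of the sum of their costs. After deleting empty states, this recurrence is a $(\min,+)$-circuit with $2^{O(k)}\Delta^2\rho+O(n)$ gates. At the state $(b,g_0)$ of level $\rho$, it optimizes over all solutions of $\ell_1$-norm at most $2^\rho$.

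Lemma 1 gives a formulation of the convex hull of these solutions. Adding the recession cone $\{x\ge0:Ax=0\}$ gives $\mathcal P_I$, at the cost of one more inequality per variable. ∎
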